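\documentclass[twocolumn,letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[hidelinks]{hyperref}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\tu}[1]{\textup{#1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ce}{\mathcal{C}_{\tu{e}}}
\newcommand{\Ee}{\mathcal{E}_{\tu{e}}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\allowdisplaybreaks
\begin{document}

\title{Controller synthesis under energy-bounded\\ measurement errors: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider state-feedback design for an unknown discrete-time linear system from input-state data whose measurement errors satisfy an energy bound.
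Bisoffi, Li, De Persis and Monshizadeh proved that, under a signal-to-noise assumption, the systems consistent with the data admit a common stabilizing gain and a common quadratic Lyapunov function exactly when a certain linear matrix inequality is feasible.
We give a short, self-contained proof of their theorem under the same hypotheses.
A rank-one correction of the actual errors replaces both matrix elimination and the parametrization of the consistent systems as a matrix ellipsoid.
The multiplier otherwise supplied by Petersen's lemma or a matrix S-lemma is obtained by maximizing a quotient of two quadratic forms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a state feedback is sought for an unknown discrete-time linear system, and that all we have is a finite record of its inputs and states, both measured with errors.
If the errors obey a known energy bound, the record is in general explained by many systems, and it is natural to ask for one gain and one quadratic Lyapunov function that work for all of them.
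The main result of Bisoffi, Li, De Persis and Monshizadeh \cite[Thm.~1]{BLDM} is that, under a signal-to-noise assumption, this is possible if and only if a linear matrix inequality (LMI) built from the data is feasible.

Sufficiency of the LMI is easy, whereas necessity meets two obstacles.
First, the consistent systems are defined by an equation that is bilinear in the unknown parameters and the unknown errors.
Second, a whole family of Lyapunov inequalities has to be traded for a single LMI.
We deal with each obstacle by a short, direct argument.

\emph{Related literature.}
The proof in \cite{BLDM} has three stages.
The errors are eliminated by \cite[Prop.~1]{BLDM}, a version of Douglas' factorization lemma \cite{Douglas}, and this describes the consistent systems by a quadratic matrix inequality.
The solutions of that inequality are parametrized as a matrix ellipsoid by \cite[Prop.~1]{BDT}.
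The free parameter of the ellipsoid is then removed by Petersen's lemma \cite{Petersen}, \cite[Fact~1]{BDT}.

The last two stages can be replaced by the strict matrix S-lemma of van Waarde, Camlibel, Eising and Trentelman \cite[Thm.~4.10]{WCET}, which moves the work into the theory of quadratic matrix inequalities developed there and into the classical S-lemma.
Kaminaga and Sasahara \cite{KS} combine a factorization lemma with a new matrix S-lemma; they cover more general error models than we do and dispense with the signal-to-noise assumption.
Wakaiki \cite{Wakaiki} combines a variant of Douglas' argument with \cite[Thm.~4.10]{WCET} in continuous time.

From the work on the matrix S-lemma \cite{WCM,WCET} we borrow the plan of reducing a statement on matrices to one on vectors, by extending a given vector to a consistent system.
The statement on vectors is the classical strict S-lemma, see \cite{PT}, which is commonly proved through Dines' convexity theorem \cite{Dines} and a separating line.
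We take instead the multiplier as an extreme value of a quotient of the two forms.
This is an old idea in the literature on Finsler's theorem \cite{Finsler,Uhlig}, and we claim no priority for that step.

\emph{Contribution.}
We prove \cite[Thm.~1]{BLDM}, restated as Theorem~\ref{thm:design}, with unchanged hypotheses and conclusions.
The new ingredient is the proof of Lemma~\ref{lem:cone}.
The proofs above first describe all consistent systems, which requires recovering an error sequence from a system by a matrix factorization.
We go the other way: we apply an explicit rank-one correction to the errors that actually occurred, and read a consistent system off the corrected data.
Matrix elimination and the matrix ellipsoid then become unnecessary.
The remaining ingredient, Proposition~\ref{prop:multiplier}, is proved in full in a few lines.

\section{Preliminaries}

\subsection{Notation}

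All matrices are real, $I$ is an identity matrix and $|\cdot|$ is the Euclidean norm.
The symbols $\succ$, $\succeq$, $\prec$, $\preceq$ compare symmetric matrices in the sense of definiteness.
The left kernel of a matrix $H$ is $\{\eta \colon \eta^\top H = 0\}$.
Two textbook facts on a matrix $P \succ 0$ are used.
The Schur complement rule says that $\smat{S & R\\ R^\top & -P} \prec 0$ if and only if $S + R P^{-1} R^\top \prec 0$.
Lyapunov's criterion says that $F P F^\top \prec P$ implies global asymptotic stability of the origin for $x^+ = Fx$.

\subsection{Multiplier result}

The next result is a form of the strict S-lemma.
Its proof rests on the observation that a quadratic form with a local minimum is positive semidefinite.

\begin{proposition}
\label{prop:multiplier}
Let $N$ and $M$ be symmetric matrices of the same size.
Suppose that $\xi^\top N \xi \le 0$ for some $\xi \neq 0$, and that $\xi^\top M \xi > 0$ for every such $\xi$.
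Then, $N + \lambda M \succ 0$ for some $\lambda > 0$.
\end{proposition}
\begin{proof}
On the compact (possibly empty) set of unit vectors with $\xi^\top M \xi \le 0$, the function $\xi^\top N \xi$ is positive, hence larger than some $\delta > 0$.
With $N_\delta := N - \delta I$, we thus have $\xi^\top M \xi > 0$ on the cone $\mathcal{K} := \{ \xi \neq 0 \colon \xi^\top N_\delta \xi \le 0 \}$.
Define
\begin{equation}
\label{lambda}
\lambda := \max_{\xi \in \mathcal{K},\, |\xi| = 1} \frac{-\xi^\top N_\delta \xi}{\xi^\top M \xi}.
\end{equation}
The quotient is positive at any unit vector with $\xi^\top N \xi \le 0$, and the maximum is attained at some $\xi_0$ by compactness.
Hence, $\lambda > 0$ and $\xi_0^\top N_\delta \xi_0 < 0$, so $\xi_0$ is interior to $\mathcal{K}$.
By \eqref{lambda}, the form $f(\xi) := \xi^\top (N_\delta + \lambda M) \xi$ is nonnegative on $\mathcal{K}$ and zero at $\xi_0$.
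For every $\eta$ and all small $t > 0$, therefore,
\begin{equation*}
2 t^2 f(\eta) = f(\xi_0 + t \eta) + f(\xi_0 - t \eta) \ge 0 .
\end{equation*}
This means that $N + \lambda M \succeq \delta I$.
\end{proof}

\section{Problem formulation}
\label{sec:problem}

The setting is that of \cite[\S III]{BLDM}.
The system
\begin{equation}
\label{sys}
x^+ = A^\star x + B^\star u, \qquad x \in \real^n,\ u \in \real^m,
\end{equation}
has unknown parameters $Z^\star := [A^\star \ B^\star]$.
An experiment of length $T$ returns $x^{\tu{m}} = x + e_x$ and $u^{\tu{m}} = u + e_u$, where $e_x$ and $e_u$ are unknown errors.
Let $D$ and $E_{10}$ be the $(2n+m) \times T$ matrices whose columns are, respectively,
\begin{equation*}
\smat{x^{\tu{m}}(k+1)\\ x^{\tu{m}}(k)\\ u^{\tu{m}}(k)}
\quad \text{and} \quad
\smat{e_x(k+1)\\ e_x(k)\\ e_u(k)},
\quad k = 0, \dots, T-1.
\end{equation*}
The error-free data $D - E_{10}$ obey \eqref{sys}, that is,
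\begin{equation}
\label{true}
[I \ \ {-Z^\star}] (D - E_{10}) = 0 .
\end{equation}
For a known $\Theta \succeq 0$, the errors satisfy the energy bound
\begin{equation}
\label{bound}
E_{10} \in \Ee := \{ E \in \real^{(2n+m) \times T} \colon E E^\top \preceq \Theta \}.
\end{equation}
As in \cite[Rem.~1]{BLDM}, no further structure is imposed on the elements of $\Ee$.
The parameters $Z = [A \ B] \in \real^{n \times (n+m)}$ that are consistent with the data form the set
\begin{equation}
\label{setC}
\Ce := \{ Z \colon [I \ \ {-Z}] (D - E) = 0 \text{ for some } E \in \Ee \},
\end{equation}
which contains $Z^\star$ by \eqref{true} and \eqref{bound}.

\begin{problem}
\label{probl}
Given $D$ and $\Theta$, find $K \in \real^{m \times n}$ and $P \succ 0$ such that
\begin{equation}
\label{robust}
(A + BK) P (A + BK)^\top - P \prec 0 \quad \forall [A \ B] \in \Ce .
\end{equation}
\end{problem}

\section{Controller design for energy bound}
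\label{sec:design}

The data and the bound enter the solution of Problem~\ref{probl} only through the matrix
\begin{equation}
\label{N}
N := D D^\top - \Theta =: \bmat{\mathscr{C} & -\mathscr{B}\\ -\mathscr{B}^\top & \mathscr{A}},
\end{equation}
where $\mathscr{C}$ is $n \times n$.
The blocks $\mathscr{A}$, $\mathscr{B}$, $\mathscr{C}$ are the matrices with those names in \cite{BLDM}, and the signal-to-noise condition \cite[Assumption~1]{BLDM} reads as follows.

\begin{assumption}
\label{ass:snr}
$\mathscr{A} \succ 0$.
\end{assumption}

Rather than describing $\Ce$, we determine only the vectors on which \eqref{robust} is tested.

\begin{lemma}
\label{lem:cone}
Let \eqref{true}, \eqref{bound} and Assumption~\ref{ass:snr} hold.
A vector $\xi \in \real^{2n+m}$ satisfies $\xi^\top N \xi \le 0$ if and only if $\xi = [I \ \ {-Z}]^\top v$ for some $Z \in \Ce$ and $v \in \real^n$.
\end{lemma}
\begin{proof}
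($\Longleftarrow$) For every $E \in \Ee$ and every $\eta$ in the left kernel of $D - E$,
\begin{equation}
\label{easy}
\eta^\top N \eta = \eta^\top (E E^\top - \Theta) \eta \le 0 .
\end{equation}
By \eqref{setC}, this applies to $\eta = [I \ \ {-Z}]^\top v$.

($\Longrightarrow$) We first find $E \in \Ee$ such that
\begin{equation}
\label{goal}
\xi^\top (D - E) = 0, \qquad \rank (D - E) \le n + m .
\end{equation}
Note that $\rank(D - E_{10}) \le n+m$ by \eqref{true}, and set
\begin{equation*}
h := (D - E_{10})^\top \xi, \qquad \Delta := \Theta - E_{10} E_{10}^\top \succeq 0 .
\end{equation*}
If $h = 0$, take $E = E_{10}$.
Otherwise, let $\gamma := \xi^\top (\Delta \xi - E_{10} h)$.
Expanding $\xi^\top N \xi = |E_{10}^\top \xi + h|^2 - \xi^\top \Theta \xi$ gives
\begin{equation}
\label{gamma}
2 \gamma = |h|^2 + \xi^\top \Delta \xi - \xi^\top N \xi > 0 ,
\end{equation}
so we can define
\begin{equation}
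\label{update}
p := (\Delta \xi - E_{10} h)/\gamma, \qquad E := E_{10} + p h^\top .
\end{equation}
Then, $\xi^\top p = 1$ and $D - E = (I - p \xi^\top)(D - E_{10})$, which yield \eqref{goal}.
Moreover, $E \in \Ee$ because, by $E_{10} h = \Delta \xi - \gamma p$ and \eqref{gamma},
\begin{align*}
& \Theta - E E^\top = \Delta - \Delta \xi p^\top - p \xi^\top \Delta + (2\gamma - |h|^2)\, p p^\top \\
& \quad = (I - p \xi^\top) \Delta (I - p \xi^\top)^\top - (\xi^\top N \xi)\, p p^\top \succeq 0 .
\end{align*}

By \eqref{goal}, the left kernel $\mathcal{V}$ of $D - E$ contains $\xi$ and has dimension at least $n$.
If $\smat{0\\ w} \in \mathcal{V}$ with $w \in \real^{n+m}$, then $w^\top \mathscr{A} w \le 0$ by \eqref{easy}, so $w = 0$ by Assumption~\ref{ass:snr}.
The projection of $\mathcal{V}$ to the first $n$ coordinates is thus injective, hence bijective.
Its inverse has the form $v \mapsto [I \ \ {-Z}]^\top v$ for some $Z$.
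Therefore, $[I \ \ {-Z}](D - E) = 0$, so that $Z \in \Ce$, and $\xi = [I \ \ {-Z}]^\top v$ for some $v$.
\end{proof}

\begin{remark}
A special case explains the choice \eqref{update}.
If $\Delta = 0$ and $\xi^\top N \xi = 0$, the vectors $E_{10}^\top \xi$ and $D^\top \xi$ have equal length and differ by $h$.
For $h \neq 0$, they are exchanged by the Householder reflection $R := I - 2 h h^\top / |h|^2$ \cite{Householder}, and \eqref{update} is just $E = E_{10} R$.
Reflecting the errors preserves their energy.
It also changes each row only by a multiple of $h^\top$, which already lies in the row space of the error-free data, so the rank of those data cannot grow.$\hfill\triangleleft$
\end{remark}

The theorem now follows from Lemma~\ref{lem:cone} and Proposition~\ref{prop:multiplier}.

\begin{theorem}[{\cite[Thm.~1]{BLDM}}]
\label{thm:design}
Let \eqref{true}, \eqref{bound} and Assumption~\ref{ass:snr} hold.
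Problem~\ref{probl} has a solution if and only if there exist $Y \in \real^{m \times n}$ and $P \succ 0$ such that
\begin{equation}
\label{LMI}
\bmat{
-P - \mathscr{C} & 0 & \mathscr{B}\\
0 & -P & \smat{P & Y^\top}\\
\mathscr{B}^\top & \smat{P\\ Y} & -\mathscr{A}} \prec 0 .
\end{equation}
For any such $Y$ and $P$, the gain $K = Y P^{-1}$ and $P$ solve Problem~\ref{probl}, and the feedback $u = Kx$ makes the origin of \eqref{sys} globally asymptotically stable.
\end{theorem}
\begin{proof}
Fix $P \succ 0$, relate $Y$ and $K$ by $Y = KP$, and set
\begin{equation}
\label{M}
M := \bmat{P & 0\\ 0 & -\smat{I\\ K} P \smat{I\\ K}^\top}.
\end{equation}
The Schur complement of the middle block in \eqref{LMI} is $-(N + M)$, so \eqref{LMI} is equivalent to $N + M \succ 0$.
On the other hand, for $Z = [A \ B]$,
\begin{equation*}
[I \ \ {-Z}] M [I \ \ {-Z}]^\top = P - (A + BK) P (A + BK)^\top .
\end{equation*}
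By Lemma~\ref{lem:cone}, in which $\xi \neq 0$ exactly when $v \neq 0$, \eqref{robust} is then equivalent to
\begin{equation}
\label{vector}
\xi^\top M \xi > 0 \quad \text{for all } \xi \neq 0 \text{ with } \xi^\top N \xi \le 0 .
\end{equation}

If \eqref{LMI} holds, then $N + M \succ 0$ gives \eqref{vector}, hence \eqref{robust}.
Stability of the closed loop follows from $Z^\star \in \Ce$ and Lyapunov's criterion.

Conversely, let \eqref{robust}, hence \eqref{vector}, hold.
Some $\xi \neq 0$ satisfies $\xi^\top N \xi \le 0$, by Lemma~\ref{lem:cone} and $Z^\star \in \Ce$.
Proposition~\ref{prop:multiplier} provides $\lambda > 0$ with $N + \lambda M \succ 0$.
Since $M$ is linear in $P$ for fixed $K$, this is \eqref{LMI} for the pair $(\lambda Y, \lambda P)$.
\end{proof}

The whole argument inverts no matrix other than $P$, and uses no matrix square root, pseudoinverse, eigendecomposition or separation theorem.
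It needs no Slater condition on the data, and a singular $\Theta$, including the error-free case $\Theta = 0$, requires no separate treatment.

For comparison, the statement of Lemma~\ref{lem:cone} can be assembled from known results.
One would eliminate the errors by \cite[Prop.~1]{BLDM}, complete the square to check that $\mathscr{B} \mathscr{A}^{-1} \mathscr{B}^\top - \mathscr{C} \succeq 0$, and apply the image theorem \cite[Thm.~3.4]{WCET} to a single column; the last result is in turn proved from the parametrization \cite[Thm.~3.3]{WCET} and a factorization lemma.
The correction \eqref{update} and a dimension count replace this entire chain.

\begin{remark}
The sufficient condition \cite[Thm.~2]{BLDM} for an instantaneous bound does not need matrix elimination either.
There, $Z$ is consistent if, for each column $d_k$ of $D$, $[I \ \ {-Z}](d_k - \varepsilon_k) = 0$ for some $\varepsilon_k$ with $|\varepsilon_k|^2 \le \theta$.
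After a Schur complement and a congruence with $\smat{I & 0\\ 0 & -I}$, the LMI of that theorem reads
\begin{equation*}
M + \textstyle\sum_{k=0}^{T-1} \tau_k (d_k d_k^\top - \theta I) \succ 0, \qquad \tau_k \ge 0,
\end{equation*}
with $M$ as in \eqref{M}.
For a consistent $Z$ and $\xi = [I \ \ {-Z}]^\top v \neq 0$, we have $(\xi^\top d_k)^2 = (\xi^\top \varepsilon_k)^2 \le \theta |\xi|^2$.
Hence $\xi^\top M \xi > 0$, which is the Lyapunov inequality for $Z$.
This is the argument of \cite{BLDM}, with the Cauchy--Schwarz inequality in place of \cite[Prop.~1]{BLDM}.$\hfill\triangleleft$
\end{remark}

\section{Conclusions}

For energy-bounded measurement errors and under the signal-to-noise assumption of \cite{BLDM}, we have given an elementary proof that the LMI \eqref{LMI} characterizes stabilization of all consistent systems with a common gain and a common quadratic Lyapunov function.
A rank-one correction of the actual errors turns the robust Lyapunov inequality into an implication between two quadratic forms, and a maximum of their quotient turns that implication into the LMI.
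The correction does not in general preserve the shift structure that the errors of a single experiment possess.
Like the theorem itself, the proof therefore makes no claim of necessity when that structure is imposed.

\end{document}
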